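# Proper Bayes minimax estimators and predictive densities under parametric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim\mathcal N_p(\mu,v_xI)$ and $Y\sim\mathcal N_p(\mu,v_yI)$ be independent, with known variances. When $\mu$ is unrestricted, proper Bayes minimax estimators of $\mu$ exist only for $p\ge5$. We determine how constraints change this threshold, both for estimating $\mu$ under quadratic loss and for estimating the density of $Y$ under Kullback-Leibler loss. Let $C$ be closed and convex with non-empty interior. Some proper prior on $C$, which may depend on the variances, gives a Bayes rule dominating the best invariant rule if and only if $C$ is not a half-line, a half-plane, or $\mathbb R^p$ with $p\le4$. Such rules are admissible, and they are minimax when $C$ contains arbitrarily large balls. Two nonnegative means, or three ordered means, are therefore enough. For a cone in dimension $p\ge2$ with Lipschitz base, convex or not, proper Bayes minimax rules exist if and only if the first Dirichlet eigenvalue of the base exceeds $p(4-p)/4$. For convex cones and polyhedra with non-empty interior, a proper Bayes estimator dominates the maximum likelihood estimator in exactly the cases where one dominates $X$. Finally, for every non-exceptional convex $C\ne\mathbb R^p$ with $p\ge2$, we give a proper prior improving on the invariant rules that is explicit up to one sufficiently large constant.

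**AMS 2000 subject classifications:** Primary 62C10, 62C15, 62C20, 62F30.

**Keywords and phrases:** Proper priors, minimaxity, admissibility, predictive density, Kullback-Leibler loss, quadratic loss, convex sets, cones, Dirichlet eigenvalue.

**Contents**

1. Introduction
2. Notation and preliminary results
3. Proper Bayes improvements for restricted parameter spaces
   - 3.1 Improving on $X$ and $\hat p_U$
   - 3.2 Improving on the maximum likelihood estimator
   - 3.3 Explicit priors on convex sets
4. Minimax results
5. Conclusion

Appendix; References

## 1. Introduction

We study which constraints on a normal mean allow a minimax procedure to be Bayes with respect to a proper prior. Let $X|\mu\sim\mathcal N_p(\mu,v_xI)$ and $Y|\mu\sim\mathcal N_p(\mu,v_yI)$ be independent, where $v_x$ and $v_y$ are known and $\mu$ lies in a non-empty closed set $\Theta\subset\mathbb R^p$. Only $X$ is observed. Write $\phi_v$ for the $\mathcal N_p(0,vI)$ density and $E_{\mu,v}$ for expectation when $X\sim\mathcal N_p(\mu,vI)$. Point estimators $\hat\mu$ and predictive densities $\hat p$ are assessed by the risks
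$$\mathcal R_Q^v(\mu,\hat\mu)=E_{\mu,v}\|\hat\mu(X)-\mu\|^2,\qquad 
\mathcal R_{\rm KL}(\mu,\hat p)=E_{\mu,v_x}\int\phi_{v_y}(y-\mu)\log\frac{\phi_{v_y}(y-\mu)}{\hat p(y|X)}\,dy .$$
The best invariant rules are $X$ and $\hat p_U(y|X)=\phi_{v_x+v_y}(y-X)$. Both have constant risk. A prior $\pi$ has marginal $m_\pi(x;v)=\int\phi_v(x-\theta)\pi(d\theta)$ and Bayes estimator $\hat\mu_{\pi,v}(x)=x+v\nabla\log m_\pi(x;v)$. Its Bayes predictive density $\hat p_\pi$ is the conditional density of $Y$ given $X$ (Aitchison [1]).

For $\Theta=\mathbb R^p$, Strawderman [18] found proper Bayes minimax estimators when $p\ge5$. There are none when $p\le4$ (see Strawderman [19] and Brown [4]). Further constructions for $p\ge5$ were given by Fourdrinier, Strawderman and Wells [8], by Bhagwat, Strawderman and George [2] and, for predictive densities, by George, Liang and Xu [9]. These rules are valued because they are at once coherent, admissible and never worse than the standard procedure.

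For a convex set $C$ with non-empty interior, Hartigan [10] proved that the flat prior on $C$ improves on $X$, extending Katz [11]. Fourdrinier, Marchand, Righi and Strawderman [7] proved the predictive counterpart, and showed that the resulting density is minimax when $C$ is a cone. The flat prior on a cone is improper. Tsukuma and Kubokawa [20] showed that its Bayes estimator on a polyhedral cone is inadmissible for $p\ge3$. Other generalized Bayes minimax estimators of a positive mean are due to Maruyama and Iwasaki [15]. Proper Bayes improvements on the maximum likelihood estimator, or on its pl-in density, are known explicitly for small intervals and balls ([6], [13], [7]). We know of no earlier proper Bayes minimax rule on a cone with non-empty interior in dimension less than five.

The following identity lets us treat the two risks together. Put $v_w=v_xv_y/(v_x+v_y)$.

**Lemma 1.1.** (Brown, George and Xu [5], Theorem 1.) *If $m_\pi(\cdot\,;v_x)$ is finite, then*
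$$\mathcal R_{\rm KL}(\mu,\hat p_U)-\mathcal R_{\rm KL}(\mu,\hat p_\pi)=\frac12\int_{v_w}^{v_x}\frac{pv-\mathcal R_Q^v(\mu,\hat\mu_{\pi,v})}{v^2}\,dv .$$

Our main finding is that $p\ge5$ is the case $\lambda_1=0$ of the condition
$$\lambda_1>\frac{p(4-p)}4, \tag{1.1}$$
where $\lambda_1$ is a first Dirichlet eigenvalue attached to the directions in which $\Theta$ is unbounded. Among closed convex sets with non-empty interior, only six fail to admit a proper Bayes improvement, up to rigid motions:
$$\mathbb R,\quad\mathbb R^2,\quad\mathbb R^3,\quad\mathbb R^4,\quad[0,\infty),\quad[0,\infty)\times\mathbb R .$$
We call these sets *exceptional*.

Section 2 gives a necessary condition and a sufficient one. The latter uses Brown's [4] link between Bayes risk and Fisher information. Through this link, Levit [12] and Bickel [3] met Dirichlet eigenvalue problems in second order minimax theory on large bounded sets. The new step here is a weighted identity, analogous to a virial identity for Schrödinger operators, which bounds the total mass of least favorable priors.

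Section 3 contains the eigenvalue criterion and the classification of convex sets. It also gives improvements on the maximum likelihood estimator for convex sets satisfying a volume condition, and explicit priors. Section 4 draws the consequences for minimaxity, and Section 5 concludes. The risk of the explicit priors is analyzed in the Appendix.

## 2. Notation and preliminary results

A *proper prior* is a non-zero finite measure $\pi$. Its mass $|\pi|$ does not affect the Bayes rule. That rule is almost everywhere unique and has finite Bayes risk, so it is admissible on any $\Theta$ carrying $\pi$.

Let $\omega$ be the unit mass at $v_x$ for quadratic risk, and the uniform distribution on $[v_w,v_x]$ for Kullback-Leibler risk. Put $u=\log m_\pi(\cdot\,;v)$, $b=\nabla u$ and $\zeta=(\mu-X)/v$. Define
$$D(\mu,\pi)=\int\frac{pv-\mathcal R_Q^v(\mu,\hat\mu_{\pi,v})}{v^2}\,\omega(dv)=\int E_{\mu,v}\big[2\zeta\cdot b-\|b\|^2\big]\,\omega(dv). \tag{2.1}$$
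In both problems, $D$ is a positive multiple of the gain over the best invariant rule. Statements about "the Bayes rule" apply to either risk. The letter $c$ denotes positive constants that may change from line to line. In Sections 2, 3.1 and 3.2 they do not depend on $\mu$, $\pi$ or $v\in[v_w,v_x]$.

Write $\langle\cdot\rangle$ for posterior expectation given $X=x$, and $B(a,r)$ for the closed ball with center $a$ and radius $r$. Jensen's inequality applied to $\langle e^{\|\theta-x\|^2/2v}\rangle$ gives
$$\langle\|\theta-x\|^2\rangle\le(\|x\|+r)^2+2v\log\{|\pi|/\pi(B(0,r))\}.$$
Thus $u$ and its first two derivatives grow at most polynomially. This justifies the differentiations and integrations by parts below.

Let $\mathbb E$ denote integration against $\phi_v(x-\mu)\,dx\,\pi(d\mu)\,\omega(dv)$. Given $(X,v)$, the conditional mean of $\zeta$ is $b$. Hence
$$\int D(\mu,\pi)\,\pi(d\mu)=\mathbb E\|b\|^2>0 .$$
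In particular, for a proper prior on $\Theta$, the inequality $D\ge0$ on $\Theta$ already implies dominance.

**Lemma 2.1.** *If $\pi$ is proper and $D(\cdot,\pi)\ge0$ on an open set $O$, then there is a smooth positive function $s\in L^2(\mathbb R^p)$ with $\Delta s\le0$ on $O$.*

*Proof.* Let $U(\mu)=\int E_{\mu,v}[u(X)]\,\omega(dv)$ and $s=e^{U/2}$. By Jensen's inequality and Stein's identity [17],
$$4\Delta s/s=2\Delta U+\|\nabla U\|^2\le\int E_{\mu,v}\big[2\Delta u+\|\nabla u\|^2\big]\,\omega(dv)=-D(\mu,\pi).$$
Jensen's inequality also gives $s^2(\mu)\le\int m_\pi(\mu;2v)\,\omega(dv)$, whose integral over $\mathbb R^p$ is $|\pi|$. $\square$

**Lemma 2.2.** *For each $\eta>0$ there is $c_\eta$ such that every compactly supported proper prior satisfies*
$$\int\|\mu\|^2D(\mu,\pi)\,\pi(d\mu)\ \ge\ \mathbb E\big[\|X\|^2\|b\|^2\big]-(4p+\eta)|\pi|-c_\eta\,\mathbb E\|b\|^2 .$$

*Proof.* Use (2.1) and expand $\|\mu\|^2=\|X\|^2+2vX\cdot\zeta+v^2\|\zeta\|^2$. The first term contributes $\mathbb E[\|X\|^2\|b\|^2]$.

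The conditional mean of $\zeta\zeta^T$ is $I/v+\nabla^2u+bb^T$. The second term therefore contributes
$$4\,\mathbb E[X\cdot b]+2\,\mathbb E\big[v\{X\cdot\nabla\|b\|^2+(X\cdot b)\|b\|^2\}\big]=-4p|\pi|-2p\,\mathbb E\big[v\|b\|^2\big].$$
Here we used $\int x\cdot\nabla f=-p\int f$, with $f=m_\pi$ and with $f=m_\pi\|b\|^2$.

Since $\mathbb E\|b\|^6\le\mathbb E\|\zeta\|^6\le c|\pi|$, Hölder's inequality bounds the third contribution in absolute value by $c(|\pi|\,\mathbb E\|b\|^2)^{1/2}$. This is at most $\eta|\pi|+c_\eta\mathbb E\|b\|^2$. $\square$

The next lemma allows a benchmark $X+vb_0(X;v)$, which will be either $X$ or the maximum likelihood estimator on a convex set. Let $D_0(\mu)$ be the last integral in (2.1) with $b_0$ in place of $b$. Set
$$G(\mu,\pi)=D(\mu,\pi)-D_0(\mu),\qquad J(\pi)=\int G\,d\pi=\mathbb E\|b-b_0\|^2,\qquad N(\pi)=\int\frac{\pi(d\mu)}{1+\|\mu\|^2}.$$

**Lemma 2.3.** *Suppose that $0\in\Theta$ and that $J(\pi)>0$ for every proper prior on $\Theta$. Suppose also that, for some $\kappa>0$, all compactly supported proper priors on $\Theta$ satisfy*
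$$\int\|\mu\|^2G(\mu,\pi)\,\pi(d\mu)\ \ge\ \kappa|\pi|-c\{J(\pi)+N(\pi)\}. \tag{2.2}$$
*Then some proper prior $\pi$ on $\Theta$ satisfies $\inf_{\mu\in\Theta}(1+\|\mu\|^2)G(\mu,\pi)>0$.*

*Proof.* Let $J_0$ be the value of $J$ at the unit mass at $0$. Choose $a\in(0,1]$ with $aJ_0\le\kappa/2$, and put $w(\mu)=(1+\|\mu\|^2/a)^{-1}$.

The measures on $\Theta_k=\Theta\cap B(0,k)$ with $\int w\,d\pi=1$ form a weakly compact set. On this set
$$J(\pi)=\iint\frac{\|\nabla m_\pi\|^2}{m_\pi}\,dx\,\omega(dv)-\int D_0\,d\pi$$
is continuous. Let $\pi_k$ be a minimizer and $j_k=J(\pi_k)$. The sequence $j_k$ is nonincreasing and at most $J_0$.

Add a mass $t>0$ to $\pi_k$ at a point $\mu\in\Theta_k$. By homogeneity, the new value of $J$ is at least $j_k(1+tw(\mu))$. Its right derivative at $t=0$ is $G(\mu,\pi_k)$, by convexity of the integrand in $t$ and monotone convergence. Hence
$$G(\mu,\pi_k)\ge j_kw(\mu),\qquad\mu\in\Theta_k. \tag{2.3}$$
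Both sides have $\pi_k$-integral $j_k$, so equality holds $\pi_k$-almost everywhere.

Now $\|\mu\|^2w(\mu)\le a$ and $N(\pi_k)\le1/a$. Therefore (2.2) gives
$$\kappa|\pi_k|\le aJ_0|\pi_k|+c(J_0+1/a),$$
and the masses $|\pi_k|$ are bounded. A subsequence converges vaguely to a finite measure $\pi$ on $\Theta$. As $w$ vanishes at infinity, $\int w\,d\pi=1$, so $\pi\ne0$.

Along this subsequence the marginals and their gradients converge pointwise. Fatou's lemma gives $\lim j_k\ge J(\pi)>0$. Applied to the risks in (2.3), it also gives $G(\mu,\pi)\ge(\lim j_k)\,w(\mu)$ for every $\mu\in\Theta$. $\square$

We end with some geometric notation. Let $\mathbb S$ be the unit sphere, with gradient $\nabla_{\mathbb S}$ and Laplacian $\Delta_{\mathbb S}$. Let $A(\Theta)\subset\mathbb S$ be the compact set of limits of $\theta_n/\|\theta_n\|$, where $\theta_n\in\Theta$ and $\|\theta_n\|\to\infty$. For open $\Omega\subset\mathbb S$, put
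$$\lambda_1(\Omega)=\inf\Big\{\int\|\nabla_{\mathbb S}\psi\|^2:\ \psi\in H_0^1(\Omega),\ \int\psi^2=1\Big\}.$$
By convention $\lambda_1(\emptyset)=\infty$, and $\lambda_1(\Omega)=0$ when $p=1$ and $\Omega\ne\emptyset$. The whole sphere has $\lambda_1=0$ and a hemisphere has $\lambda_1=p-1$.

If $\Omega$ has Lipschitz boundary and $\Omega_n$ is its open $1/n$-neighborhood, then
$$\lambda_1(\Omega_n)\uparrow\lambda_1(\Omega). \tag{2.4}$$
Indeed, a subsequence of normalized eigenfunctions converges in $L^2$ and weakly in $H^1$. The limit vanishes off $\overline\Omega$, and so belongs to $H^1_0(\Omega)$.

## 3. Proper Bayes improvements for restricted parameter spaces

### 3.1. Improving on $X$ and $\hat p_U$

The first theorem requires no convexity.

**Theorem 3.1.** *Let $\Theta$ be closed and non-empty, and let $\Omega\subset\mathbb S$ be open.*

*(a) If $A(\Theta)\subset\Omega$ and $\lambda_1(\Omega)>p(4-p)/4$, then some proper prior $\pi$ on $\Theta$ satisfies*
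$$\inf_{\mu\in\Theta}(1+\|\mu\|^2)\,D(\mu,\pi)>0 .$$

*(b) If $\Theta$ contains a translate of $\{r\sigma:r>r_0,\ \sigma\in\Omega\}$ for some $r_0$, and $\lambda_1(\Omega)\le p(4-p)/4$, then no proper prior on $\mathbb R^p$ satisfies $D(\cdot,\pi)\ge0$ on $\Theta$.*

*Proof.* (a) Translations do not change $A(\Theta)$, so assume $0\in\Theta$. We first construct a Lipschitz vector field $W$ with $W(0)=0$, and a constant $\kappa_0>0$, such that the function $Q(x)=-2\operatorname{div}W(x)-\|W(x)\|^2/\|x\|^2$ satisfies
$$E_{\mu,v}Q(X)\ge4p+\kappa_0-\frac{c}{1+\|\mu\|^2},\qquad\mu\in\Theta. \tag{3.1}$$
If $\Theta$ is bounded, take $W=0$ and $\kappa_0=1$.

Otherwise $p\ge2$. On each component of $\Omega$, let $\psi$ be a positive first eigenfunction, so that $-\Delta_{\mathbb S}\psi\ge\lambda_1(\Omega)\psi$. Take $\chi\in C_c^\infty(\Omega)$ equal to one near $A(\Theta)$, and set
$$W(r\sigma)=-p\,r\sigma+2r\,\chi(\sigma)\,\nabla_{\mathbb S}\log\psi(\sigma).$$
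Then $Q$ is bounded. In a conical neighborhood of $A(\Theta)$,
$$Q=p^2-4\Delta_{\mathbb S}\psi/\psi\ \ge\ p^2+4\lambda_1(\Omega)=:4p+\kappa_0 ,$$
and $\kappa_0>0$ by hypothesis. For some $\epsilon>0$, this neighborhood contains $B(\mu,\epsilon\|\mu\|)$ for all sufficiently large $\mu\in\Theta$. Chebyshev's inequality now gives (3.1).

For any vector $h$ we have $\|x\|^2\|h\|^2\ge2W\cdot h-\|W\|^2/\|x\|^2$. For compactly supported $\pi$ we also have $\mathbb E[W\cdot b]=-\mathbb E[\operatorname{div}W]$. Taking $h=b-b_0$, we obtain
$$\mathbb E\big[\|X\|^2\|b-b_0\|^2\big]\ \ge\ (4p+\kappa_0)|\pi|-cN(\pi)-2\,\mathbb E[W\cdot b_0]. \tag{3.2}$$
Take $b_0=0$ and use Lemma 2.2 with $\eta=\kappa_0/2$. This gives (2.2), and Lemma 2.3 applies.

(b) Suppose such a prior exists, and assume that the translation is zero. Let $s$ be the function of Lemma 2.1. If $p=1$, then $s$ is positive and concave on a half-line, so it cannot be square integrable.

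Let $p\ge2$ and $\lambda=\lambda_1(\Omega)$. The hypothesis forces $p\le4$. Let $\psi\ge0$ be a first eigenfunction with $\int\psi^2=1$, extended by zero, and put
$$y(r)=\int_{\mathbb S}s(r\sigma)\psi(\sigma)\,d\sigma>0 .$$
Test the eigenvalue equation against $s(r\,\cdot)\min(\psi/\epsilon,1)$ and let $\epsilon\downarrow0$. This gives $\int\nabla_{\mathbb S}\psi\cdot\nabla_{\mathbb S}s(r\,\cdot)\le\lambda y(r)$. Since $\Delta s\le0$ on the truncated cone,
$$y''+\frac{p-1}{r}\,y'-\frac{\lambda}{r^2}\,y\le0,\qquad r>r_0 .$$

Let $\gamma\ge0$ solve $\gamma(\gamma+p-2)=\lambda$. The hypothesis says that $n=p+2\gamma\le4$. The positive function $z=r^{-\gamma}y$ satisfies $z''+(n-1)z'/r\le0$. It is thus concave as a function of $r^{2-n}$ when $n>2$, and of $\log r$ when $n=2$. In both cases $r^{n-2}z$ is bounded away from zero for large $r$.

Consequently $y^2r^{p-1}$ is eventually at least a positive multiple of $r^{3-n}$, which is not integrable at infinity. By the Cauchy-Schwarz inequality, $\int s^2\ge\int y^2r^{p-1}dr=\infty$, a contradiction. $\square$

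**Theorem 3.2.** *Let $C$ be closed and convex with non-empty interior. For either risk, some proper prior on $C$ has a Bayes rule dominating the best invariant rule on $C$ if and only if $C$ is not exceptional.*

*Proof.* Theorem 3.1(b) covers the exceptional sets. The half-plane has $\lambda_1=1=p(4-p)/4$, and the others have $\lambda_1=0$. For the remaining sets we apply Theorem 3.1(a).

- If $p\ge5$, take $\Omega=\mathbb S$.
- If $p\in\{3,4\}$, then $C$ lies in a half-space, so $A(C)$ lies in a closed hemisphere. Since $p-1>p(4-p)/4$, a slightly larger cap works by (2.4).
- If $p=2$, then either $C$ is a strip, or it has two non-parallel supporting lines. In both cases $A(C)$ is covered by at most two disjoint open arcs, each shorter than a half circle. Their union has $\lambda_1>1$.
- If $p=1$, then $C$ is bounded and we take $\Omega=\emptyset$. $\square$

### 3.2. Improving on the maximum likelihood estimator

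For closed convex $C$, the maximum likelihood estimator $\delta_{mle}$ is the Euclidean projection onto $C$. Its risk never exceeds that of $X$, so it is a more demanding benchmark. Let $\hat p_{mle}$ be the $\mathcal N_p(\delta_{mle}(X),v_yI)$ density. We assume that
$$\inf_{\mu\in C}\operatorname{vol}(C\cap B(\mu,1))>0. \tag{3.3}$$
This volume is continuous in $\mu$ and does not decrease along recession directions of $C$. Hence (3.3) holds for all convex cones and all polyhedra with non-empty interior.

We need a uniform version of the classical analyticity argument showing that $\delta_{mle}$ is not Bayes (Sacks [16], Brown [4]).

**Lemma 3.1.** *Under (3.3), there is $c>0$ such that*
$$\int_{B(y,1)}\|\hat\mu_{\pi,v}(x)-\delta_{mle}(x)\|^2\,dx\ge c$$
*for all $y\in\partial C$, all $v\in[v_w,v_x]$ and all proper $\pi$.*

*Proof.* Suppose the integral tends to zero along $(y_n,v_n,\pi_n)$, and translate $y_n$ to the origin. Along a subsequence, $v_n\to v$ and the sets $C-y_n$ converge locally to a closed convex set $C_\infty$. Their projections then converge locally uniformly to the projection $P$ onto $C_\infty$. The set $C_\infty$ lies in a half-space whose boundary contains $0$. By (3.3), it has interior points in the open unit ball.

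We have $\hat\mu_{\pi_n,v_n}=v_n\nabla f_n$, where $f_n$ is the logarithm of a Laplace transform. Normalize $f_n$ to have mean zero on the unit ball. By the Poincaré inequality, $f_n$ converges there in $L^2$ to a function $f$ with $v\nabla f=P$. By convexity, the convergence is locally uniform in the open ball.

The entire extensions of $e^{f_n}$ satisfy $|e^{f_n}(x+it)|\le e^{f_n(x)}$. Montel's theorem shows that $f$, and hence $P$, is real analytic in the open ball. As $P$ is the identity on an open subset, it is the identity throughout the ball. This is impossible, because $C_\infty$ lies in a half-space through $0$. $\square$

**Theorem 3.3.** *Let $C$ be closed and convex and satisfy (3.3). Each of the following holds if and only if $C$ is not exceptional.*

*(a) For some proper prior $\pi$ on $C$, $\hat\mu_{\pi,v_x}$ dominates $\delta_{mle}$ on $C$ under $\mathcal R_Q^{v_x}$.*

*(b) For some proper prior $\pi$ on $C$, $\hat p_\pi$ dominates both $\hat p_{mle}$ and $\hat p_U$ on $C$ under $\mathcal R_{\rm KL}$.*

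*Proof.* Necessity follows from Theorem 3.2. For sufficiency, assume $0\in C$ and apply Lemma 2.3 with $b_0=(\delta_{mle}(x)-x)/v$. When $C=\mathbb R^p$, its hypotheses were checked in Theorem 3.1. Otherwise $J>0$ by Lemma 3.1, and it remains to verify (2.2).

Let $d=d(\mu)$ be the distance from $\mu$ to $\partial C$, and put
$$\beta=e^{-d^2/(3v)},\qquad K=\mathbb E[(1+\|\mu\|)\beta],\qquad\mathcal E=\mathbb E\big[\|X\|^2\|b-b_0\|^2\big].$$
For $\mu\in C$ we have $\|b_0\|\le\|\zeta\|\,\mathbb 1\{\|X-\mu\|>d\}$. Gaussian tail bounds then give $\mathbb E\|b_0\|^2+|\mathbb E[W\cdot b_0]|\le cK$. Expanding $\|\mu\|^2$ as in Lemma 2.2, they also give
$$\Big|\int\|\mu\|^2D_0\,d\pi-\mathbb E\big[\|X\|^2(2b\cdot b_0-\|b_0\|^2)\big]\Big|\le cK .$$
Since $\mathbb E\|b\|^2\le2J+cK$, Lemma 2.2 and (3.2) yield
$$\int\|\mu\|^2G\,d\pi\ge\mathcal E-\Big(4p+\frac{\kappa_0}4\Big)|\pi|-c(J+K),\qquad
\mathcal E\ge(4p+\kappa_0)|\pi|-c(N+K). \tag{3.4}$$

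We claim that, for every $\eta>0$,
$$K\le\eta(\mathcal E+|\pi|)+c_\eta N. \tag{3.5}$$
Apply Lemma 3.1 at a boundary point nearest to $\mu$. Using $e^{-(d+1)^2/2v}\ge c\beta^{9/5}$, we get
$$e(\mu,v):=E_{\mu,v}\big[\|X\|^2\|b-b_0\|^2\big]\ge c\,(\|\mu\|-d-1)_+^2\,\beta^{9/5}.$$
Suppose that $\|\mu\|$ is large and $(1+\|\mu\|)\beta>\eta$. Then $d=O(\sqrt{\log\|\mu\|})$, and so
$$e(\mu,v)\ge c\,\eta^{4/5}\|\mu\|^{1/5}(1+\|\mu\|)\beta .$$
Hence $(1+\|\mu\|)\beta\le\eta\{1+e(\mu,v)\}$ outside a ball that does not depend on $\pi$ or $v$. Integration gives (3.5).

Inserting (3.5) into (3.4), with $\eta$ small, gives (2.2) with $\kappa=\kappa_0/2$. Lemma 2.3 provides a proper prior with $G>0$ on $C$, which proves (a).

For (b), Lemma 1.1 and $\mathcal R_{\rm KL}(\mu,\hat p_U)=\frac p2\log(v_x/v_w)$ turn $G>0$ into
$$\mathcal R_{\rm KL}(\mu,\hat p_\pi)<\frac12\int_{v_w}^{v_x}\frac{\mathcal R_Q^v(\mu,\delta_{mle})}{v^2}\,dv. \tag{3.6}$$
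The right side is at most $\mathcal R_{\rm KL}(\mu,\hat p_U)$. To compare it with the plug-in risk, we argue as in [7], Corollary 3.1.

For fixed $Z$, the error $\delta_{mle}(\mu+\sqrt vZ)-\mu$ maximizes $Z\cdot t-\|t\|^2/(2\sqrt v)$ over $t\in C-\mu$. Adding the optimality inequalities for two values of $v$ shows that its norm is nondecreasing in $v$. The right side of (3.6) is therefore at most $\mathcal R_Q^{v_x}(\mu,\delta_{mle})/(2v_y)=\mathcal R_{\rm KL}(\mu,\hat p_{mle})$. $\square$

### 3.3. Explicit priors on convex sets

The priors above are limits of least favorable priors. We now give a formula. Let $p\ge2$, and let $C\ne\mathbb R^p$ be closed, convex and non-exceptional, with non-empty interior. After a rigid motion, $C$ lies in one of the following cones $\Gamma$, to which we attach a function $H$.

1. If $p\ge3$, let $\Gamma=\{x_1\ge0\}$ and $H(x)=(x_1+\|x\|/10)\,\|x\|^{-p-11/10}$.
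2. If $p=2$ and $C$ is not a strip, let $\Gamma=\{|\vartheta|\le\alpha\}$ in polar coordinates, with $\alpha$ less than a right angle. Let $H=r^{-2a}\cos^2(k\vartheta)$, where $1<a<k$ and $k\alpha$ is less than a right angle.
3. If $p=2$ and $C$ is a strip, let $\Gamma=\{x_1\ge0\}$ and $H(x)=\|x\|^{-3}$.

Write $e_1$ for the first coordinate vector.

**Theorem 3.4.** *Let $C$ and $H$ be as above, let $0<v_0\le v_1$, and put $\Phi_C(\theta)=\int_C\phi_{v_0/2}(\theta-t)\,dt$. For all sufficiently large $L$, the prior with density*
$$\pi_L(\theta)=\mathbb 1_C(\theta)\,H(\theta+Le_1)\,\Phi_C(\theta)^{-1/\sqrt{\|\theta+Le_1\|}} \tag{3.7}$$
*is proper and satisfies $\mathcal R_Q^v(\mu,\hat\mu_{\pi_L,v})<pv$ for all $\mu\in C$ and $v\in[v_0,v_1]$. Consequently $\hat p_{\pi_L}$ dominates $\hat p_U$ on $C$ whenever $v_0\le v_w<v_x\le v_1$.*

The proof is in the Appendix. The factor $H$ makes the prior proper and provides a gain far from the boundary. The last factor adds a little mass near the boundary, where Hartigan's estimator may have no gain to spare.

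## 4. Minimax results

If $\Theta$ contains arbitrarily large balls, the best invariant rule is minimax on $\Theta$. Results of this type are in [20], [7] and [14], and the proof is short. Place in a ball of radius $k$ a translate of the probability density $k^{-p}f^2(\theta/k)$, where $f$ is smooth and supported in the unit ball. Convolution does not increase Fisher information, so
$$\int D\,d\pi=\mathbb E\|b\|^2\le4k^{-2}\int\|\nabla f\|^2\longrightarrow0 .$$
The Bayes risks thus approach the constant risk of the invariant rule. On such sets, a Bayes rule is minimax exactly when $D\ge0$ on $\Theta$. Theorems 3.1 and 3.2, with (2.4), give the following.

**Corollary 4.1.** *Let $C$ be closed and convex and contain arbitrarily large balls. For either risk, a proper Bayes minimax rule on $C$ exists if and only if $C$ is not exceptional.*

**Corollary 4.2.** *Let $p\ge2$, let $\Omega\subset\mathbb S$ be non-empty and open with Lipschitz (possibly empty) boundary, and let $\Theta=\{r\sigma:r\ge0,\ \sigma\in\overline\Omega\}$. For either risk, a proper Bayes minimax rule on $\Theta$ exists if and only if $\lambda_1(\Omega)>p(4-p)/4$.*

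**Example 4.1.** If all $p$ means are nonnegative, proper Bayes minimax rules exist exactly when $p\ge2$. Under the order restriction $\mu_1\le\dots\le\mu_p$, or under the single restriction $\mu_1\ge0$, they exist exactly when $p\ge3$. In these cases (3.7), with $L$ large, gives admissible minimax estimators and predictive densities. Theorem 3.3 also gives a proper Bayes estimator dominating $\delta_{mle}$.

**Example 4.2.** For a circular cone in $\mathbb R^3$, the critical half-angle is the first zero of the Legendre function $P_{1/2}(\cos\alpha)$, about $130.7^\circ$. In $\mathbb R^4$, removing an arbitrarily narrow open circular cone from the parameter space creates proper Bayes minimax rules. In the plane, it is enough to remove three arbitrarily narrow open sectors spaced $120^\circ$ apart.

## 5. Conclusion

For cones with Lipschitz base, the existence of proper Bayes minimax rules is governed by (1.1), and the answer is the same for quadratic and Kullback-Leibler risks. For convex sets with non-empty interior, the classical obstruction to a proper Bayes improvement survives in only six cases.

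The results have limits. The priors may depend on the variances, the constant $L$ in (3.7) is not quantified, and the priors of Theorem 3.3 are not in closed form. For sets that do not contain arbitrarily large balls, we prove dominance and admissibility but make no claim of minimaxity.

## Appendix: Proof of Theorem 3.4

Constants here do not depend on $\mu\in C$, $v\in[v_0,v_1]$ or large $L$. We write $E$ for $E_{\mu,v}$ and $z=\theta-\mu$.

**Step 1: a risk identity.** For a prior $\nu$, define
$$S_\nu(x,a;v)=p-\langle(\theta-a)\cdot(\theta-x)\rangle/v .$$
This is affine in $a$, with gradient $\nabla\log m_\nu(x;v)$. The Jacobian of $\hat\mu_{\nu,v}$ is the posterior covariance divided by $v$. Stein's identity therefore gives
$$E\,S_\nu(X,\mu;v)=p-\mathcal R_Q^v(\mu,\hat\mu_{\nu,v})/v. \tag{A.1}$$

Let $\nu$ have density $e^g\mathbb 1_C$, with $g$ smooth and Lipschitz on $C$. Put $F(\theta)=e^{g(\theta)}\phi_v(x-\theta)$, and let $\mathbf n$ be the outer normal of $C$. By the divergence theorem,
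$$T(x,a):=S_\nu(x,a;v)+\langle(\theta-a)\cdot\nabla g\rangle=\frac{\int_{\partial C}(\theta-a)\cdot\mathbf n\,F}{\int_CF}\ \ge0,\qquad a\in C. \tag{A.2}$$
For $g=0$ this is Hartigan's argument [10]. It is also the infinitesimal form of the dilation argument in the second proof of Theorem 3.1 of [7].

Convexity gives $\operatorname{vol}(C\cap B(\mu,r))\le r^p\operatorname{vol}(C\cap B(\mu,1))$ for $r\ge1$. Suppose $g$ is $1$-Lipschitz, and bound $\int_CF$ below by its part over $B(\mu,1)$. We obtain $\langle e^{\|\theta-x\|^2/4v}\rangle\le e^{c(1+\|x-\mu\|^2)}$, and hence
$$\langle\|z\|^j\rangle\le c_j(1+\|x-\mu\|)^j,\qquad j\ge1. \tag{A.3}$$
This bound justifies the passages to the limit below.

**Step 2: properties of the prior.** In each case, $H$ is smooth and positive near $\Gamma\setminus\{0\}$, and homogeneous of degree less than $-p$. In cases 1 and 2,
$$\Delta\sqrt H/\sqrt H\le-c\|x\|^{-2}\quad\text{on }\Gamma\setminus\{0\}. \tag{A.4}$$
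In case 2 the left side equals $(a^2-k^2)/r^2$. In case 1, with $t=x_1/\|x\|\in[0,1]$,
$$4\|x\|^2\frac{\Delta\sqrt H}{\sqrt H}=(p+0.1)(4.1-p)-\frac{1-t^2}{(t+0.1)^2}-\frac{2(p-1)t}{t+0.1}.$$
This is largest at $p=3$ and $t=1$, where it equals $3.41-40/11<0$.

Put $\tau=v_0/2$, $q=-\log\Phi_C\ge0$ and $\rho(\theta)=\|\theta+Le_1\|$. On $C$ we have $\rho\ge\max(L,\|\theta\|)$ and $\rho(\mu)/\rho(\theta)\le1+\|z\|$. Moreover $\pi_L=e^g\mathbb 1_C$, where
$$g=g_1+g_2,\qquad g_1=\log H(\theta+Le_1),\qquad g_2=\rho^{-1/2}q .$$

Applying (A.2) to the flat prior, with $x=a\in C$ and variance $\tau$, gives $\|\nabla q\|\le\sqrt{p/\tau}$ on $C$. Shrinking a fixed ball of $C$ toward $\theta$ shows that $q(\theta)\le c\log(2+\|\theta\|)$ on $C$. Thus $g_2$ is bounded and $\pi_L$ is proper. Furthermore, on $C$,
$$\|\nabla^jg_1\|\le c\rho^{-j}\quad(j\le3),\qquad\|\nabla g\|\le c\rho^{-1/2}\le cL^{-1/2}.$$

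Suppose the theorem is false. Then there is a sequence of triples $(L,\mu,v)$, with $L\to\infty$, along which $\mathcal R_Q^v(\mu,\hat\mu_{\pi_L,v})\ge pv$. By (A.1) and (A.2),
$$E\langle z\cdot\nabla g\rangle\ \ge\ \overline T:=E\,T(X,\mu)\ \ge\ 0. \tag{A.5}$$
Put $\epsilon=1/\rho(\mu)$, so that $\epsilon\to0$, and let $d$ be the distance from $\mu$ to $\partial C$. Passing to a subsequence, we may assume that $v$ converges, and that $d$ either stays bounded or tends to infinity.

**Step 3: $d$ stays bounded.** Normalize Lebesgue measure on $C-\mu$ so that the unit ball has mass one. The ball of radius $r\ge1$ then has mass at most $r^p$. A subsequence converges vaguely to a non-zero measure $\nu$ of polynomial growth. Since $d$ is bounded, $\nu$ is supported in a half-space. Passing to the limit in (A.2) for the flat prior gives
$$S_\nu(x,a;s)\ge0\qquad\text{for all }x\in\mathbb R^p,\ s>0,\ a\in\operatorname{supp}\nu\cup\{0\}. \tag{A.6}$$

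The Lipschitz constant of $g$ tends to zero. Hence the posteriors under $\pi_L$, translated by $-\mu$, converge with all their moments to the posteriors under $\nu$. Keep the name $v$ for the limiting variance. By (A.1), our supposition gives $E_{0,v}S_\nu(X,0;v)\le0$. Together with (A.6), this forces $S_\nu(\cdot,0;v)\equiv0$.

The product $m_\nu(\cdot\,;s)\,S_\nu(\cdot,0;s)$ is the convolution of $\phi_s$ with the tempered distribution $-z\cdot\nabla\nu$. That distribution therefore vanishes, and $S_\nu(\cdot,0;s)\equiv0$ for every $s$. Now (A.6) reads
$$a\cdot\nabla m_\nu(x;s)\ge0\qquad\text{for all }x\in\mathbb R^p,\ s>0,\ a\in\operatorname{supp}\nu. \tag{A.7}$$

By Step 2, $\epsilon^{-1/2}\nabla g(\mu+z)+\nabla\log m_\nu(z;\tau)\to0$ uniformly over bounded $z\in C-\mu$. Also $\epsilon^{-1/2}\|\nabla g\|\le c(1+\|z\|)$. Divide (A.5) by $\epsilon^{1/2}$ and pass to the limit. With the posterior now taken under $\nu$,
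$$E_{0,v}\langle z\cdot\nabla\log m_\nu(z;\tau)\rangle\le0 .$$
By (A.7) and continuity, $a\cdot\nabla m_\nu(a;\tau)=0$ for every $a\in\operatorname{supp}\nu$.

The function $a\cdot\nabla m_\nu(\cdot\,;\tau)$ is a Gaussian convolution of the nonnegative function $a\cdot\nabla m_\nu(\cdot\,;\tau/2)$. Since it has a zero, the latter function vanishes identically. Thus $\nu$ is invariant under translations along every $a$ in its support. It follows that $\nu$ is a multiple of Lebesgue measure on a linear subspace $V$. Then $0=S_\nu(0,0;v)=p-\dim V$, so $V=\mathbb R^p$. This contradicts the fact that $\nu$ is supported in a half-space.

**Step 4: $d\to\infty$.** Here $C$ is not a strip, so (A.4) is available.

We first bound $\overline T$ from below. Let $y\in\partial C$ be nearest to $\mu$. The set $C$ contains a unit ball tangent to $\partial C$ at $y$. Hence the projection of $\partial C\cap B(y,2)$ onto the supporting hyperplane at $y$ covers a unit disk. On $\partial C$ we have $(\theta-\mu)\cdot\mathbf n\ge d$. Also $\int_CF\le ce^{g(\mu)+\|x-\mu\|}$. In (A.2), restrict $\theta$ to $B(y,2)$ and $x$ to $B((\mu+y)/2,1)$. This gives
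$$\overline T\ge\exp\{-d^2/(4v)-cd\}. \tag{A.8}$$

Next we show that
$$E\langle(1+\|z\|)\|\nabla g_2\|\rangle\le\epsilon^{1/2}\Upsilon,\qquad\Upsilon=\exp\{-d^2/(5v)+cd\}. \tag{A.9}$$
For $\theta\in C$, the ball $B(\theta,(d-\|z\|)_+)$ lies in $C$. If its radius is at least one, Gaussian tail bounds control $q(\theta)$ and $\nabla q(\theta)$. Otherwise we use $\|\nabla q\|\le c$ and $q(\theta)\le q(\mu)+c\|z\|$. In either case,
$$\|\nabla g_2(\theta)\|\le c\,\epsilon^{1/2}(1+\|z\|)^2(1+d)^p\,e^{-(d-\|z\|)_+^2/(2\tau)}.$$
By (A.3), the event $\|X-\mu\|>d-1$ contributes at most $\epsilon^{1/2}e^{-d^2/(2v)+cd}$ to (A.9). Off this event, $B(x,1)\subset C$, so the posterior density is at most $ce^{d+\|z\|}\phi_v(x-\theta)$. Integration over $x$ replaces $\phi_v(x-\theta)$ by at most $\phi_{2v}(z)$. Finally,
$$\frac{t^2}{4v}+\frac{(d-t)_+^2}{2\tau}\ge\frac{d^2}{4v+2\tau}\ge\frac{d^2}{5v}\qquad(t\ge0),$$
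and integration over $t=\|z\|$ gives (A.9).

It remains to expand the term in $g_1$. Put $\xi=\nabla g_1(\mu)=O(\epsilon)$. The affine function $T(x,\cdot)$ is nonnegative on $B(\mu,d)$. Its gradient $\langle\theta-x\rangle/v-\langle\nabla g\rangle$ therefore has norm at most $T(x,\mu)/d$. Hence
$$E\langle z\rangle=v\xi+O(\epsilon^2+\epsilon^{1/2}\Upsilon+\overline T).$$
As $d\to\infty$ and the Lipschitz constant of $g$ tends to zero, we also have $E\langle zz^T\rangle=2vI+o(1)$. Taylor's formula and (A.3) now give
$$E\langle z\cdot\nabla g_1\rangle=v\{\|\xi\|^2+2\Delta g_1(\mu)\}+o(\epsilon^2)+O(\epsilon^{3/2}\Upsilon+\epsilon\overline T).$$
The expression in braces is $4\Delta\sqrt H/\sqrt H$ evaluated at $\mu+Le_1$. By (A.4) and (A.9), there is $c_1>0$ such that, eventually,
$$E\langle z\cdot\nabla g\rangle-\overline T\ \le\ -c_1\epsilon^2-\tfrac12\overline T+c\,\epsilon^{1/2}\Upsilon\ \le\ -\tfrac12\overline T+c\,\Upsilon^{4/3}.$$
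The last step is Young's inequality. Since $4/15>1/4$, (A.8) shows that $\Upsilon^{4/3}=o(\overline T)$. The right side is eventually negative, which contradicts (A.5).

This proves the assertion for quadratic risk. The predictive assertion follows from Lemma 1.1. $\square$
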